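# ON THE OPTIMAL DISCRETIZATION OF THE NONSYMMETRIC RICCATI EQUATION OF TRANSPORT THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n\times n$ nonsymmetric algebraic Riccati equation of transport theory is obtained by applying an $n$-point quadrature rule with positive weights to an integral equation. That equation describes reflection from a homogeneous, isotropically scattering half-space, with parameters $0<c\le1$ and $0\le\alpha<1$. We determine how accurate the minimal positive solution can be, measuring the largest relative error over all pairs of directions. For fixed $(c,\alpha)$, the least possible error is asymptotic to $8\pi c(1+\alpha)e^{-2\pi\sqrt n}$ as $n\to\infty$. If one rule must serve for all $(c,\alpha)$, the singular case included, the least worst-case error is asymptotic to $16\pi e^{-2\pi\sqrt n}$. Rules attaining both values are constructed. The customary composite Gauss rule has error at least a constant times $1/n$. We also show that the principal minors of the minimal solution decrease in $\alpha$, although its entries need not.

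**Key words.** nonsymmetric algebraic Riccati equations, transport theory, minimal positive solution, discrete ordinates, $H$-function, rational approximation

**AMS subject classifications.** 15A24, 41A20, 65D32, 82C70

## 1. Introduction

The reflection of particles from a half-space leads to the algebraic Riccati equation

$$XCX-XD-AX+B=0,\tag{1.1}$$

where $A=\operatorname{diag}(\delta_i)-eq^T$, $B=ee^T$, $C=qq^T$, $D=\operatorname{diag}(d_i)-qe^T$, $e=(1,\dots,1)^T$, and

$$\delta_i=\frac1{caw_i},\quad d_i=\frac1{cbw_i},\quad q_i=\frac{c_i}{2w_i},\quad a=1+\alpha,\quad b=1-\alpha\tag{1.2}$$

(see [7], [9]). Here $0<c\le1$ and $0\le\alpha<1$. The nodes $w_1,\dots,w_n\in(0,1)$ are distinct, and the weights $c_i$ are positive with sum one. We call such data an *$n$-point rule*, and identify the rule with the probability measure having mass $c_i$ at $w_i$.

For any probability measure $\nu$ on $(0,1]$, consider the equation

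$$\Big(\frac1{cax}+\frac1{cby}\Big)X(x,y)=\Big(1+\int\frac{X(x,w)}{2w}d\nu(w)\Big)\Big(1+\int\frac{X(w,y)}{2w}d\nu(w)\Big)\tag{1.3}$$

for $0<x,y\le1$. It has a minimal positive solution $S_\nu$. When $\nu$ is a rule, $(S_\nu(w_i,w_j))$ is the minimal positive solution of (1.1), and (1.3) extends this matrix to all $x,y$.

The object of physical interest is the solution for $d\nu=dw$. We allow, more generally, $d\nu=p(w)\,dw$, where $p$ is a fixed positive Lipschitz probability density on $[0,1]$, and denote the solution by $S$. For $\alpha=0$ this amounts to Chandrasekhar's $H$-equation [2] with characteristic function $cp/2$. The error of a rule $\tilde\nu$ is

$$\mathcal E(\tilde\nu;c,\alpha)=\sup_{0<x,y\le1}\Big|\frac{S_{\tilde\nu}(x,y)}{S(x,y)}-1\Big|.$$

Much is known about solving (1.1) once the rule is given. Juang and Lin [9] found a formula for the solution. Guo and Laub [7] analyzed Newton's method and fixed-point iterations, including the case $(c,\alpha)=(1,0)$, in which the derivative at the solution is singular. Later methods exploit the structure of (1.2) to treat large $n$ [1], [10], [11]. The composite Gauss rule used in [7] has become a standard test case.

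This work leaves open how large $n$ has to be. We answer that question asymptotically. With infima taken over all $n$-point rules, we prove that, as $n\to\infty$,

$$\inf_{\tilde\nu}\mathcal E(\tilde\nu;c,\alpha)\sim8\pi c(1+\alpha)p(0)\,e^{-2\pi\sqrt n}\quad\text{for fixed }(c,\alpha),\tag{1.4}$$

$$\inf_{\tilde\nu}\,\sup_{c,\alpha}\mathcal E(\tilde\nu;c,\alpha)\sim16\pi p(0)\,e^{-2\pi\sqrt n}.\tag{1.5}$$

Thus the order needed for relative accuracy $\epsilon$ is asymptotic to $(\log(1/\epsilon))^2/(4\pi^2)$. The composite Gauss rule needs order at least a constant times $1/\epsilon$. No accuracy is lost in (1.5) at the singular case, although a general perturbation of size $\epsilon$ can change the solution there by an amount of order $\sqrt\epsilon$ (see [6]).

Error estimates for discrete ordinates with classical rules give algebraic rates; see [14], for example. Gauss rules are used in [8] to approximate related Lévy processes. The results closest to ours concern linear rational approximation. Root-exponential rates go back to Newman [12] and Ganelius [3], and Pekarskii [13] found the exact order for Markov functions with power-like densities. Stahl [18] proved that the error of best rational approximation of degree $n$ to $x^\beta$ on $[0,1]$ is asymptotic to $4^{1+\beta}|\sin\pi\beta|e^{-2\pi\sqrt{\beta n}}$ for noninteger $\beta>0$. Formal differentiation at $\beta=1$ suggests the constant $16\pi$ for $x\log x$, which is the type of singularity that occurs here.

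We need a weighted linear result of this kind, with positive quadrature weights and prescribed interpolation conditions, and prove it in Section 3. It is carried over to the nonlinear equation, with no loss in the constant, by two identities proved in Section 2. Section 4 contains the proofs of (1.4) and (1.5). In Section 5 we return to an observation in [7] on the dependence of the solution on $\alpha$.

We use the following known results. The first follows from [16, Theorem 7.3] and Stieltjes inversion. The second is Markov's inequality.

**Theorem 1.1.** *Let $f(t)=\gamma+\int t(t+r)^{-1}d\sigma(r)$, where $\gamma\ge0$, $\sigma$ is a finite positive measure on $(0,\infty)$, and $f(\infty)=1$. Then*
$$\frac1{f(t)}=1+\int\frac{d\rho(r)}{r+t},\qquad t\notin(-\infty,0],$$
*for a positive measure $\rho$ on $[0,\infty)$. On an interval across which $1/f(-r)$ is meromorphic, $\rho$ consists of atoms at the poles.*

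**Theorem 1.2.** *If $P$ is a polynomial of degree $m$ and $I$ is an interval of length $\ell$, then $\max_I|P'|\le2m^2\ell^{-1}\max_I|P|$.*

Throughout, $n$ is large when an asymptotic statement is made, and $K$ denotes a constant that may change from line to line.

## 2. Two error identities

For a probability measure $\nu$ on $(0,1]$, put

$$\varphi(s)=\int\frac{d\nu(w)}{1+sw},\qquad k(x,y)=\frac{cabxy}{ax+by}.$$

The product form and the factorization in the next lemma are classical (see [2], [9], [10], [15]). We include a proof that covers every $\nu$.

**Lemma 2.1.** *Equation (1.3) has a minimal positive solution $S_\nu(x,y)=k(x,y)u(x)v(y)$, where $u,v\ge1$ are bounded. The numbers $\lambda=\frac{ca}2\int u\,d\nu$ and $\mu=\frac{cb}2\int v\,d\nu$ are at most one, and $(1-\lambda)(1-\mu)=1-c$. If*

$$\frac1{U(t)}=1-\frac{cb}2\int\frac{v(w)\,d\nu(w)}{1+bwt},\qquad\frac1{V(t)}=1-\frac{ca}2\int\frac{u(w)\,d\nu(w)}{1+awt},\tag{2.1}$$

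*then $u(x)=U(1/(ax))$, $v(y)=V(1/(by))$, and*

$$\frac1{U(t)V(-t)}=T(t):=1-\frac{cb}2\varphi(bt)-\frac{ca}2\varphi(-at).\tag{2.2}$$

*Proof.* Apply fixed-point iteration to (1.3), starting from zero. The two factors on the right increase from $u_0=v_0=1$ according to

$$u_{j+1}(x)=1+u_j(x)\frac{cb}2\int\frac{ax\,v_j(w)}{ax+bw}d\nu,\qquad v_{j+1}(y)=1+v_j(y)\frac{ca}2\int\frac{by\,u_j(w)}{aw+by}d\nu.$$

The corresponding numbers $\lambda_j,\mu_j$ satisfy $\lambda_j+\mu_j\le\lambda_{j+1}+\mu_{j+1}=c+\lambda_j\mu_j$. Hence $(1-\lambda_j)(1-\mu_j)\ge1-c$. Since $\lambda_j,\mu_j$ are polynomials in $c$ that vanish at $c=0$, neither can reach one while $c<1$. So both are at most one for $c\le1$.

The coefficient of $u_j(x)$ above is therefore at most $1-\frac14cb^2\int w\,d\nu<1$. Thus the $u_j$ are uniformly bounded, and similarly so are the $v_j$. The limits give a solution with $(1-\lambda)(1-\mu)=1-c$. It is minimal because every positive solution dominates the iterates. The limiting equations say that $u(x)=U(1/(ax))$ and $v(y)=V(1/(by))$.

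To obtain (2.2), multiply out its left side, insert

$$\frac1{(1+bwt)(1-aw't)}=\frac1{aw'+bw}\Big(\frac{bw}{1+bwt}+\frac{aw'}{1-aw't}\Big),$$

and use the equations for $u$ and $v$. □

Theorem 1.1 and (2.1) give positive measures $\rho_U,\sigma_U$ such that

$$U(t)=1+\int\frac{d\rho_U(r)}{r+t},\qquad\frac1{U(t)}=1-\int\frac{d\sigma_U(r)}{r+t},\tag{2.3}$$

and likewise for $V$. The supports of $\sigma_U$ and $\sigma_V$ lie in $[1/b,\infty)$ and $[1/a,\infty)$, respectively.

**Lemma 2.2.** *If $\varphi(s)\le K_0s^{-1/2}$ for $s>0$, then $u,v\le K$ and*
$$U(t)-1,\ V(t)-1\le K(t^{-1}+t^{-1/2}),\qquad t>0,$$
*where $K$ depends only on $K_0$.*

*Proof.* We have $\frac s{1+s}\int w\,d\nu\le1-\varphi(s)\le s\int w\,d\nu$. Taking $s=4K_0^2$ gives $\int w\,d\nu\ge1/(8K_0^2)$. Since $1-\lambda\ge1-c$, $a\ge1$, and $u\ge1$,

$$1/V(t)\ge1-c+\tfrac c2(1-\varphi(t))\ge\tfrac12(1-\varphi(t)).$$

Thus $V(t)\le K(1+1/t)$, $v\le K$, and $\mu\le Kb$.

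If $\mu\le1/2$, then $U\le2$. Otherwise $b\ge1/(2K)$, and the same argument gives $1/U(t)\ge\frac12b^2(1-\varphi(t))$. In both cases $U(t)\le K(1+1/t)$ and $u\le K$. Finally, for $t\ge1$,
$$U-1=U(1-1/U)\le Kb\varphi(bt)\le Kt^{-1/2},$$
and similarly for $V$. □

From here through Section 4, the symbols $\varphi,u,v,U,V,T$ refer to $p(w)\,dw$, which satisfies the hypothesis of Lemma 2.2. A tilde refers to a rule. We put

$$E=\tilde\varphi-\varphi,\qquad\Delta_U=1/U-1/\tilde U,\qquad\Delta_V=1/V-1/\tilde V.$$

The usual integral formula for the factors in (2.2) involves $T$ on the imaginary axis. The following identities involve only the positive axis, which is what makes sharp estimates possible.

**Proposition 2.3.** *For every rule and $t>0$,*

$$\frac{cb}2E(bt)=\Delta_U(t)-\int\frac{\Delta_U(t)-\Delta_U(r)}{r-t}d\sigma_V(r)-\int\frac{\Delta_V(r)}{r+t}d\sigma_{\tilde U}(r).\tag{2.4}$$

*If $E(0)=E'(0)=0$, then also*

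$$\frac{\tilde U(t)}{U(t)}-1=F(t)+\int\frac{F(t)-F(r)}{r-t}d\rho_V(r)+\int\frac{G(r)}{r+t}d\rho_{\tilde U}(r),\tag{2.5}$$

*where $F(t)=\frac{cb}2E(bt)\tilde U(t)$ and $G(t)=\frac{ca}2E(at)V(t)$. Both identities remain true when $(U,b)$ and $(V,a)$ are interchanged.*

*Proof.* We start with (2.5). Multiplying $T-\tilde T$ by $\tilde U(t)V(-t)$ gives

$$\frac{\tilde U(t)}{U(t)}-\frac{V(-t)}{\tilde V(-t)}=F(t)V(-t)+G(-t)\tilde U(t).$$

Let $H(t)$ be the left side of (2.5) minus its right side. It is analytic off $(-\infty,0]$. By the last equation and (2.3), for nonreal $t$,

$$H(t)=\frac{V(-t)}{\tilde V(-t)}-1+G(-t)+\int\frac{G(-t)-G(r)}{r+t}d\rho_{\tilde U}+\int\frac{F(r)}{r-t}d\rho_V.$$

This expression is analytic off $[0,\infty)$. Hence $H$ is analytic for $t\ne0$.

The functions $F,G$ are bounded on $[0,\infty)$ and tend to zero as $t\to\infty$ in $|\arg t|\le3\pi/4$. For large $t$ with $\operatorname{Re}t\ge0$, their divided differences at $t$ and $r\ge0$ are $O(1/(|t|+r))$; when $|t-r|\le|t|/2$ this follows from Cauchy's estimate. Using one expression for $H$ in each half-plane, we get $H(\infty)=0$.

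The functions in (2.1) are analytic at zero and have positive derivatives there. So $F$ and $G$ are analytic and vanish at zero, and near zero the measures have at most an atom at zero. All the integrals are therefore analytic at zero.

A pole of $H$ at zero would now require poles of both $\tilde U/U$ and $V/\tilde V$. Then $1/\tilde U$ and $1/V$ would vanish at zero, while $1/U$ and $1/\tilde V$ would be positive there. By (2.2), this gives $T'(0)<0<\tilde T'(0)$, contrary to $E'(0)=0$. Thus $H=0$ by Liouville's theorem.

The same argument proves (2.4). One starts from

$$\frac{cb}2E(bt)+\frac{ca}2E(-at)=\frac{\Delta_U(t)}{V(-t)}+\frac{\Delta_V(-t)}{\tilde U(t)}$$

and replaces $F,G,\rho_V,\rho_{\tilde U}$ by $\Delta_U,\Delta_V,-\sigma_V,-\sigma_{\tilde U}$. In this case every term is analytic at zero. □

**Corollary 2.4.** *Fix $(c,\alpha)$. If $\mathcal E(\tilde\nu;c,\alpha)\le\epsilon\le1/2$, then*

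$$c|E(s)|\le\epsilon\big(1+K\epsilon+Ks^{-1/2}\log(1/\epsilon)\big),\qquad s\ge b/a,$$

*where $K$ does not depend on the rule or on $\epsilon$.*

*Proof.* Letting $y\to0$ or $x\to0$ in the definition of $\mathcal E$ gives $|\tilde U/U-1|\le\epsilon$ on $[1/a,\infty)$ and $|\tilde V/V-1|\le\epsilon$ on $[1/b,\infty)$. The same bounds hold for $|\Delta_U|$ and $|\Delta_V|$.

Let $t\ge1/a$. By (2.1), $|t\Delta_U'(t)|\le1$ and $d\sigma_V(r)\le K\,dr/r$. In the first integral of (2.4), use the derivative bound when $|r-t|\le\epsilon t$, and $|\Delta_U|\le\epsilon$ elsewhere. The integral is at most
$$K\epsilon t^{-1}\big(\log(1/\epsilon)+\log(2+t)\big)$$
in modulus. The second integral and the difference $\Delta_U-(\tilde U/U-1)$ are each bounded in modulus by
$$\epsilon\big(1-1/\tilde U(t)\big)\le\epsilon(Kt^{-1/2}+\epsilon).$$
Therefore

$$\frac{cb}2E(s)=\frac{\tilde U(s/b)}{U(s/b)}-1+O\big(\epsilon^2+\epsilon s^{-1/2}\log(1/\epsilon)\big),\qquad s\ge b/a.$$

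This proves the assertion for $b/a\le s\le a/b$. For $s\ge a/b$, add the corresponding formula for $\frac{ca}2E(s)$, which involves $\tilde V/V$ at $s/a$. The product of the two ratios is a value of $S_{\tilde\nu}/S$, and $a+b=2$. The assertion follows. □

## 3. A class of Gauss rules

For $s>-1$ we write $z=(1+s)^{-1/2}$, and use the same correspondence for subscripted variables. Given $s_1,\dots,s_{2n}>-1$, let

$$\Pi(w)=\prod_j(1+s_jw),\qquad\mathcal B(z)=\prod_j\frac{z_j-z}{z_j+z},\qquad\Gamma(z)=\prod_j\frac{1-z^2}{(1+z/z_j)^2}.$$

A direct calculation gives $\Pi(-1/s)\Gamma(z)=\mathcal B(z)$.

Let $f$ be a positive integrable weight on $(0,1)$. Take the $n$-point Gauss formula for $f/\Pi$, and multiply its weights by the values of $\Pi$ at the nodes. The result is the *rational Gauss formula* for $f$ (see [5]). It has positive weights and nodes in $(0,1)$, and it is exact for $P/\Pi$ whenever $\deg P<2n$.

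Let $E_f(s)$ be the value of this formula on $1/(1+sw)$, minus the integral. Then $E_f$ vanishes at the $s_j$, with multiplicities. For $s>0$, define

$$\Lambda_n(s;f)=\min\Big\{\int_0^1\frac{Q(w)^2f(w)}{1+sw}dw:\ Q\text{ real},\ \deg Q\le n,\ Q(-1/s)=1\Big\}.$$

This quantity increases with $f$. The next lemma collects two classical facts. The second is a form of the Bernstein–Szegő formula [19].

**Lemma 3.1.** *For $s>0$,*

$$E_f(s)=-\Pi(-1/s)\Lambda_n(s;f/\Pi),\tag{3.1}$$

*and the minimum is attained by the polynomial vanishing at the nodes. Moreover,*

$$\Lambda_n\Big(s;\frac1{\sqrt{w(1-w)}\,\Pi}\Big)=\frac{2\pi z\,\Gamma(z)}{1+\mathcal B(z)}.\tag{3.2}$$

*Proof.* By continuity we may assume $s\ne s_j$ for all $j$. For any admissible $Q$, the formula is exact on
$$\frac1{1+sw}-\Pi(-1/s)\frac{Q(w)^2}{\Pi(w)(1+sw)}.$$
Its value on the last fraction is nonnegative, and is zero when $Q$ vanishes at the nodes. This proves (3.1).

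For $f=1/\sqrt{w(1-w)}$, the integral of $f/(1+sw)$ is $\pi z$. The function $\pi z(1-\mathcal B)/(1+\mathcal B)$ is even in $z$ and is rational in $s$ of type $(n-1,n)$. It interpolates $\pi z$ at the $2n$ points $s_j$. The quadrature sum has the same type and the same interpolation property, so the two coincide. Thus $E_f=-2\pi z\mathcal B/(1+\mathcal B)$, and (3.2) follows from (3.1). □

We now write

$$E_f(s)=-2\pi p(0)z^2\mathcal B(z)\Theta_f(z),\qquad\Theta_f(z)=\frac{\Lambda_n(s;f/\Pi)}{2\pi p(0)z^2\Gamma(z)}>0.\tag{3.3}$$

**Lemma 3.2.** *Suppose that $N$ of the points satisfy $1>z_1>\dots>z_N$, $z_1\ge1/2$, and $z_j/z_{j+1}\le e^h$, where $h\to0$ and $z_N\to0$ as $n\to\infty$. Suppose that the other points do not depend on $n$. Then, uniformly in $z<1$,*

$$\Theta_p(z)\le(1+o(1))(1+z_N/z)(1+Kz),\qquad0<z\le z_1e^h,$$

*and, for every weight $f\ge p$,*

$$\Theta_f(z)\ge(1-o(1))(1+z_N/z)^{-3}(1+Kz)^{-1},\qquad z_N\le z\le z_1.$$

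*Proof.* Replace $z_j$ by $\hat z_j=\sqrt{z_{j-1}z_j}$ for $2\le j\le N$, and keep the other points. Denote the new products by $\hat\Pi,\hat\Gamma$. For $l=1,2$ and $x>0$,

$$\frac{(1+x/z_{j-1}^l)(1+x/z_j^l)}{(1+x/\hat z_j^l)^2}=1+\frac{2x_j(\cosh h_j-1)}{(1+x_j)^2},$$

where $x_j=x/\hat z_j^l$ and $h_j=\frac l2\log(z_{j-1}/z_j)\le h$. The sum $\sum_jh_jx_j/(1+x_j)^2$ is bounded, by comparison with $\int e^\xi(1+e^\xi)^{-2}d\xi=1$. So the product of these fractions is $1+O(h)$, uniformly in $x$. Taking $(l,x)=(2,w/(1-w))$ and $(l,x)=(1,z)$ gives

$$\frac{\Pi^2}{\hat\Pi^2}=(1+o(1))\frac{1+s_Nw}{1+s_1w},\qquad\frac{\hat\Gamma}\Gamma=(1+o(1))\frac{1+z/z_N}{1+z/z_1}.\tag{3.4}$$

Note that $0<s_1\le3$ and $s_N\sim z_N^{-2}$. Choose a constant $\kappa\ge3$ such that
$$p(w)\sqrt{1+3w}\le p(0)(1+\kappa w),\qquad p(w)\ge p(0)/(1+\kappa w).$$

For the upper bound, replace by zero the smallest $\hat s_j$ with $j\le N$ that exceeds $\kappa$. This point is bounded independently of $n$. The resulting products $\Pi_+,\Gamma_+,\mathcal B_+$ satisfy

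$$\frac p\Pi\le\frac{(1+o(1))p(0)z_N}{\sqrt{w(1-w)}\,\Pi_+},\qquad\Gamma_+\le(1+Kz)\hat\Gamma.$$

For $z\le z_N$ we have $\mathcal B_+(z)\ge0$. Every other $z$ in the stated range is within a factor $e^{2h}$ of a zero of $\mathcal B_+$, so that $|\mathcal B_+(z)|\le h$. The upper bound now follows from (3.2), (3.4), and the monotonicity of $\Lambda_n$.

For the lower bound, adjoin the four values $s_N,s_N,\kappa,0$ to the points defining $\hat\Pi$. The resulting products satisfy

$$\frac f\Pi\ge\frac{(1-o(1))p(0)z_N^{-3}\,w^2(1-w)^2}{\sqrt{w(1-w)}\,\Pi_-},\qquad\Gamma_-\ge\frac{(1-z^2)^4\,\hat\Gamma}{(1+z/z_N)^4(1+Kz)},$$

and $|\mathcal B_-|\le h$ on $[z_N,z_1]$. If $Q$ is admissible for $\Lambda_n$, then $w(1-w)Q$ has degree at most $n+2$ and takes the value $-z^2/(1-z^2)^2$ at $-1/s$. Applying (3.2) with $n+2$ in place of $n$ gives

$$\Lambda_n(s;f/\Pi)\ge(1-o(1))\frac{2\pi p(0)z^5z_N^{-3}\,\Gamma(z)}{(1+z/z_N)^3(1+Kz)},$$

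which is the lower bound. □

It remains to choose the points so that $z^2\mathcal B(z)$ nearly equioscillates. Products of this form were used in [3] and [12]. To obtain the exact constant, we take the zeros of a function whose modulus on the imaginary axis is known in advance.

**Lemma 3.3.** *Let $N=2n+O(1)$ and $h=\pi^2/(2\log n)$. Each of the following can be achieved by points $1>z_1>\dots>z_N$ with $z_1\ge e^{-h}$, $z_j/z_{j+1}\le e^h$, and $z_N\to0$. Here $\mathcal B_N$ is the product $\mathcal B$ over these $N$ points.*

1. *For $0<z\le1$,*
$$z(z+z_N)|\mathcal B_N(z)|\le(8+o(1))e^{-2\pi\sqrt n}\frac{(1+z)^4}{(1+n^4z)^2}.$$
2. *There are $2n-O(n^{1/4})$ points $z\in[nz_N,z_1]$ at which $\mathcal B_N$ alternates in sign and*
$$z^2|\mathcal B_N(z)|\ge(8-o(1))e^{-2\pi\sqrt n}(1+n^4z)^2.$$

*Proof.* Let $\tau=\pi\sqrt n-\frac12\log n-n^{-1/4}$ and $M=\cosh\tau$. Then $2/(nM^2)\sim8e^{-2\pi\sqrt n}$. Put

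$$\Omega(z)=n\Big(\frac{1+Mz}{1+z}\Big)^2\Big(\frac{1+n^4z}{1+z}\Big)^{\pm2},$$

with the upper sign for part 1 and the lower sign for part 2. Since $M\ge n^4$, the function $\Omega$ is bounded and satisfies $|\Omega|\ge n$ for $\operatorname{Re}z\ge0$. With $\cosh\tau_0=n^4$,

$$g(x):=\log|\Omega(i/\sinh x)|=\log n+\ell_\tau(x)\pm\ell_{\tau_0}(x),$$

where
$$\ell_\tau(x)=\log\frac{\cosh(x+\tau)\cosh(x-\tau)}{\cosh^2x}.$$
We have $0\le\ell_\tau(x)\le\log(1+e^{2(\tau-x)})$. Also $\int_{\mathbb R}\ell_\tau=2\tau^2$, because $\ell_\tau$ is a second difference of $\log\cosh$. Define

$$\theta(\zeta)=\frac1\pi\int_{\mathbb R}g(x)\big(\tanh(\zeta-x)+\tanh x\big)dx,\qquad|\operatorname{Im}\zeta|<\frac\pi2.$$

This function is odd and is real on the real axis, where $\frac2\pi\log n\le\theta'\le K\sqrt n$. The required points are

$$z_j=\operatorname{sech}\xi_j,\qquad\theta(\xi_j)=(j-\tfrac12)\pi.\tag{3.5}$$

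The bounds on $z_1$ and $z_j/z_{j+1}$ follow from the lower bound on $\theta'$.

We first evaluate the infinite product $\mathcal B_\infty$ over all $j\ge1$. The formula
$$\operatorname{Im}\tanh(\xi+i\eta)=\frac{\sin2\eta}{\cosh2\xi+\cos2\eta}$$
shows that $\operatorname{Im}\theta$ is the Poisson integral in the strip $0<\operatorname{Im}\zeta<\pi/2$ with boundary values $0$ and $g$. In particular, it is positive and bounded there.

The map $z=\operatorname{sech}\zeta$ sends $|\operatorname{Im}\zeta|<\pi/2$ onto $\operatorname{Re}z>0$ and identifies only $\zeta$ with $-\zeta$. Hence $\cos\theta$ is a bounded analytic function of $z$ whose zeros are exactly the $z_j$, all simple. Its boundary modulus lies between $\sinh g$ and $\cosh g$, and so equals $\frac12|\Omega|(1+O(n^{-2}))$.

Apply the canonical factorization into a Blaschke product, a singular factor, and an outer factor [4, Chapter II]. The function is bounded away from zero near every boundary point other than $z=0$, including infinity. Its singular factor must therefore be $e^{-\gamma/z}$ with $\gamma\ge0$. Since $|\cos\theta|=1$ at positive points tending to zero, $\gamma=0$. As $\Omega$ is outer,

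$$|\mathcal B_\infty(z)|=(1+O(n^{-2}))\frac{2|\cos\theta|}{\Omega(z)},\qquad0<z\le1.\tag{3.6}$$

Next we count the zeros. For $\xi\ge\tau$, the bound on $\ell_\tau$ gives $\int\ell_\tau(x)(1-\tanh(\xi-x))dx=O(1)$, and likewise for $\ell_{\tau_0}$. Therefore

$$\begin{aligned}\frac{\theta(\xi)}\pi&=\frac2{\pi^2}\big(\xi\log n+\tau^2\pm\tau_0^2\big)+O(1)\\&=2n-\frac4\pi n^{1/4}+\frac2{\pi^2}(\xi-\tau)\log n+O(\log^2n).\end{aligned}\tag{3.7}$$

It follows that $\xi_N\ge\tau+4\log n$, and so $z_N\le2/(n^4M)$. The upper bound on $\theta'$ gives $\sum_{j>N}z_j=O(\sqrt n\,z_N)$. Thus $\mathcal B_N=(1+o(1))\mathcal B_\infty$ and $nz_N\le z$ whenever $z\ge1/(nM)$.

For these $z$, part 1 follows from (3.6). For smaller $z$, its left side is at most $2/(nM)^2$, while $n^4z=o(1)$. So part 1 holds there too.

For part 2, take the points $z=\operatorname{sech}\xi$ with $0<\xi\le\tau-\log n$ and $\theta(\xi)\in\pi\mathbb Z$. We have $\theta'=O(\log n)$ on $[\tau-\log n,\tau]$, so by (3.7) there are $2n-O(n^{1/4})$ of them. Consecutive points are separated by one zero of $\mathcal B_N$. At each point $Mz\ge n/2$, and (3.6) gives the stated bound. □

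For a fixed $s_0\in[0,1]$, put

$$\epsilon_n(s_0)=\frac{16\pi p(0)}{1+s_0}e^{-2\pi\sqrt n},\qquad\omega(s)=\min\{1,\,2n^{-4}s^2,\,2n^{-4}\sqrt s\}.$$

**Proposition 3.4.** *Fix $s_0\in[0,1]$ and six numbers greater than $-1$, at least two of which are zero. There are $n$-point rules for which $E$ vanishes at these numbers, $E'(0)=0$, $\tilde\varphi(s)\le Ks^{-1/2}$ for $s>0$, and*

$$|E(s)|\le(1+o(1))\epsilon_n(s_0)\omega(s),\qquad|sE'(s)|\le Kn^3\epsilon_n(s_0)\omega(s),\tag{3.8}$$

*uniformly for $s\ge s_0$.*

*Proof.* Take $N=2n-6$ points from part 1 of Lemma 3.3 and multiply them by $z_0=(1+s_0)^{-1/2}$. Adjoin the six prescribed values of $s$, and form the rational Gauss formula for $p$. It is exact for $1$ and $w$, so it is a rule and $E'(0)=0$. By (3.3) and Lemmas 3.2 and 3.3,

$$|E(s)|\le(1+o(1))\epsilon_n(s_0)\Big(\frac{1-z}{1+z}\Big)^2\frac{1+Kz}{(1+n^4z)^2},\qquad s\ge s_0.$$

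Since $(1-z)/(1+z)\le\min\{1,s\}$, the first inequality in (3.8) follows. Using only $|\mathcal B|\le1$ in (3.3) gives $|E(s)|\le Kz$ for $s\ge1$. Hence $\tilde\varphi(s)\le Ks^{-1/2}$.

By Lemma 3.1, $E(s)=-J(s)\prod_j(s-s_j)$, where

$$J(s)=\prod_i(1+sw_i)^{-2}\int_0^1\frac{\prod_i(w-w_i)^2\,p(w)}{\Pi(w)(1+sw)}dw.$$

We have $|sJ'/J|\le2n+1$, so $J$ varies by a bounded factor on $[s,s+s/n]$. Applying Theorem 1.2 to the polynomial on this interval gives $|sE'(s)|\le Kn^3\max_{[s,2s]}|E|$. Since $\omega(2s)\le4\omega(s)$, the second inequality follows. □

**Proposition 3.5.** *Fix $s_0\in[0,1]$ and an integrable weight $f\ge p$. For every real rational function $R$ of degree at most $n+1$ with no pole in $(s_0,\infty)$, there is an $s>s_0$ such that*

$$\Big|R(s)-\int_0^1\frac{f(w)\,dw}{1+sw}\Big|\ge(1-o(1))\epsilon_n(s_0)(1+n^4z).$$

*The term $o(1)$ does not depend on $R$.*

*Proof.* Let $m=n+\lceil n^{1/3}\rceil$, so that $\epsilon_m(s_0)\sim\epsilon_n(s_0)$. Take $2m$ points from part 2 of Lemma 3.3, with $m$ in place of $n$, and multiply them by $z_0$. Let $R_*(s)$ be the resulting $m$-point quadrature sum for $f$.

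By (3.3) and Lemma 3.2, the error of $R_*$ alternates in sign at $2m-O(m^{1/4})\ge m+n+3$ points, with modulus at least the stated bound. If the error of $R$ were smaller at all these points, then $R_*-R$ would change sign $m+n+2$ times. This is impossible, since its degree is at most $m+n+1$. □

## 4. The optimal error

We begin with rules that do not depend on the parameters.

**Theorem 4.1.** *Let $\nu_n$ be the rule of Proposition 3.4 with $s_0=0$ and all six prescribed numbers equal to zero. Then*

$$\mathcal E(\nu_n;c,\alpha)\le(1+o(1))\,16\pi c\,p(0)\,e^{-2\pi\sqrt n},$$

*uniformly for $0<c\le1$ and $0\le\alpha<1$.*

*Proof.* Write $\epsilon=c\,\epsilon_n(0)$. All constants below are independent of $c$ and $\alpha$. By Lemma 2.2, (3.8), and the inequality $|r\tilde U'(r)|\le\tilde U(r)$, the functions in (2.5) satisfy

$$|F(r)|+|G(r)|\le K\epsilon\min\{1,n^{-4}\sqrt r\}\le K\epsilon n^{-2}r^{1/4},\qquad|F'(r)|\le\frac{K\epsilon}{n\sqrt r}.\tag{4.1}$$

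If $\rho$ is either measure in (2.5), then (2.3) and Lemma 2.2 give

$$\int\frac{d\rho(r)}{r+t}\le\frac K{\sqrt t},\qquad\rho([0,t])\le K\sqrt t\qquad(t\ge\tfrac12).$$

Summation over dyadic intervals then gives $\int r^{1/4}(r+\frac12)^{-1}d\rho\le K$.

Let $t\ge1/a$. The last integral in (2.5) is $O(\epsilon n^{-2})$. In the other integral, the range $t/2\le r\le2t$ contributes $O(\epsilon/n)$, by the bound on $F'$. Outside this range, the integrand is at most $3(|F(t)|+|F(r)|)/(r+t)$ in modulus, and the contribution is $O(\epsilon n^{-2})$. Finally,
$$F(t)-\tfrac{cb}2E(bt)=\tfrac{cb}2E(bt)\big(\tilde U(t)-1\big)=O(\epsilon n^{-4}).$$

The same estimates apply to $V$. We conclude that

$$\frac{\tilde u(x)}{u(x)}=1+\frac{cb}2E\Big(\frac b{ax}\Big)+O(\epsilon/n),\qquad\frac{\tilde v(y)}{v(y)}=1+\frac{ca}2E\Big(\frac a{by}\Big)+O(\epsilon/n).\tag{4.2}$$

Multiplying, and using (3.8) and $a+b=2$, gives $\mathcal E\le(1+o(1))\epsilon$. □

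The next result shows that adapting the rule to the parameters gains at most a factor of two over this bound.

**Theorem 4.2.** *For each fixed $(c,\alpha)$, the infimum of $\mathcal E(\tilde\nu;c,\alpha)$ over all $n$-point rules is*

$$(1+o(1))\,8\pi c(1+\alpha)p(0)\,e^{-2\pi\sqrt n}.$$

*Proof.* Let $s_0=b/a$. Since $1+s_0=2/a$, the stated value is $(1+o(1))c\,\epsilon_n(s_0)$.

For the lower bound, fix $0<\gamma<1$ and suppose that some rule has error at most $\epsilon=\gamma c\,\epsilon_n(s_0)$. Then $\log(1/\epsilon)=O(\sqrt n)$, and Corollary 2.4 gives

$$|E(s)|\le\gamma\,\epsilon_n(s_0)\big(1+o(1)+K\sqrt n\,z\big),\qquad s\ge s_0.$$

For large $n$ this contradicts Proposition 3.5 with $f=p$ and $R=\tilde\varphi$.

For the upper bound, note that $T$ is strictly concave on $(-1/b,1/a)$ and tends to $-\infty$ at both ends. Also $T(0)=1-c\ge0$. So $T$ has two zeros $-t_1\le0\le t_2$ in this interval, counted with multiplicity. Apply Proposition 3.4 with the six numbers
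$$0,\quad0,\quad-bt_1,\quad at_1,\quad bt_2,\quad-at_2.$$
Then $\tilde T$ has the same two zeros. Being strictly concave, it has no others in the interval. By (2.2) and Theorem 1.1,

$$\operatorname{supp}\rho_U,\ \operatorname{supp}\rho_{\tilde U}\subset\{t_1\}\cup[1/b,\infty),\qquad\operatorname{supp}\rho_V,\ \operatorname{supp}\rho_{\tilde V}\subset\{t_2\}\cup[1/a,\infty).$$

Now put $\epsilon=c\,\epsilon_n(s_0)$. The bounds (4.1) hold for $F$ on $[1/a,\infty)$ and for $G$ on $[1/b,\infty)$, since there they involve $E(s)$ only for $s\ge s_0$. Moreover, $F(t_2)=G(t_1)=0$. For $t\ge1/a$, the atoms therefore contribute at most
$$K|F(t)|/(t-t_2)=O(\epsilon n^{-4})$$
to (2.5). The same holds with $U$ and $V$ interchanged. The rest of the proof of Theorem 4.1 applies unchanged. It gives (4.2), and hence $\mathcal E\le(1+o(1))\epsilon$. □

**Corollary 4.3.** *Relation (1.5) holds, and the rules $\nu_n$ attain it.*

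*Proof.* The upper bound is Theorem 4.1. For the lower bound, apply Theorem 4.2 with $c=1$ and with $\alpha$ fixed arbitrarily close to one. □

One might hope to gain by giving up quadrature, positivity, or the form (1.1) altogether. As long as the approximation is rational of degree $n$ in $x$, the gain is asymptotically at most the factor $2/(1-\alpha)$.

**Theorem 4.4.** *Fix $(c,\alpha)$ and $y\in(0,1]$. Every real rational function $Y$ of degree at most $n$ satisfies*

$$\sup_{0<x\le1}\Big|\frac{Y(x)}{S(x,y)}-1\Big|\ge(1-o(1))\,4\pi c(1-\alpha^2)p(0)\,e^{-2\pi\sqrt n}.$$

*Proof.* Let the left side be $\epsilon<1$. The function $k(x,y)v(y)/Y(x)$ has degree at most $n+1$ in $s=b/(ax)$. For $s\ge b/a$, it differs by at most $\epsilon/(1-\epsilon)$ from
$$\frac1{u(x)}=1-\frac{cb}2\int_0^1\frac{v(w)p(w)}{1+sw}dw.$$
Proposition 3.5 with $f=vp$ gives $\epsilon/(1-\epsilon)\ge(1-o(1))\frac{cb}2\epsilon_n(b/a)$, as required. □

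*Example 4.1.* Let $p=1$ and fix $(c,\alpha)$. The rule in [7, Example 5.2] uses the four-point Gauss formula on each of $n/4$ equal subintervals. The first subinterval contributes a constant to $\sum c_i/w_i$, and the $(j+1)$st contributes at most $1/j$. Hence

$$sE(s)\le\sum_i\frac{c_i}{w_i}-\log(1+s)\le\log n+K-\log(1+s).$$

Thus $|E(s)|\ge1/s$ at $s=e^{K+1}n$. By Corollary 2.4, the error of this rule is at least $\gamma/n$ for some $\gamma>0$ and all large $n$, however accurately (1.1) is solved.

## 5. Dependence on the angular shift

It was stated in [9] that the minimal solution of (1.1) decreases in $\alpha$. Guo and Laub [7, Example 2.1] showed that an off-diagonal entry can increase. The factorization (2.2) leads to a monotonicity statement that is valid for every rule.

**Theorem 5.1.** *For every probability measure $\nu$ on $(0,1]$, every $c\in(0,1]$, and all $x,y\in(0,1]$, the product $S_\nu(x,y)S_\nu(y,x)$ is strictly decreasing in $\alpha\in[0,1)$. So is every principal minor of the minimal positive solution of (1.1).*

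*Proof.* Let $u,v,U,V,T$ refer to $\nu$. We first show that $u(x)v(x)$ is nonincreasing in $\alpha$. The iterates in Lemma 2.1 are continuous and increasing in $c$, so $u$ and $v$ are continuous from the left at $c=1$. We may therefore assume $c<1$.

Since $a+b=2$,
$$T(t)=1-c\int\frac{d\nu(w)}{(1-awt)(1+bwt)}.$$
For imaginary $t$, this equals $1-c\,\mathbb Ee^{tZ}$ with $Z=w(a\xi-b\xi')$. Here $w$ has law $\nu$, the variables $\xi,\xi'$ are standard exponential, and all three are independent. Let $Z_j$ be a sum of $j$ independent copies of $Z$. Expanding $-\log T$ and applying Liouville's theorem to (2.2) gives Spitzer's formulas [17]:

$$\log U(t)=\sum_{j\ge1}\frac{c^j}j\mathbb E[e^{tZ_j};Z_j<0],\qquad\log V(t)=\sum_{j\ge1}\frac{c^j}j\mathbb E[e^{-tZ_j};Z_j>0].$$

If $\eta$ is an independent exponential variable with mean $x$, it follows that

$$\log\big(u(x)v(x)\big)=\sum_{j\ge1}\frac{c^j}j\,\mathbb P(-a\eta<Z_j<b\eta).$$

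Condition on $\eta$ and on the $j$ values of $w$. Then $Z_j=aY-bY'$, where $Y,Y'$ are independent with a common density $f$ that does not depend on $\alpha$. This density is a convolution of exponential densities, so it is log-concave.

With $r=a/b\ge1$, the conditional probability is $\Phi(r)+\Phi(1/r)-1$, where $\Phi(r)=\mathbb P(Y'<r(Y+\eta))$. Its derivative in $r$ is

$$\int_0^\infty y\,\big[f(ry)f(y-\eta)-f(y)f(ry-\eta)\big]dy.$$

The numbers $y$ and $ry-\eta$ lie between $y-\eta$ and $ry$, and the two pairs have the same sum. So the integrand is nonpositive, by log-concavity. Since $r$ increases with $\alpha$, the product $u(x)v(x)$ is nonincreasing.

It remains to treat the factor $k$. We have

$$k(x,y)k(y,x)=\frac{c^2(ab)^2x^2y^2}{4xy+ab(x-y)^2},$$

and Cauchy's determinant formula gives, for any nonempty set of nodes,

$$\det\big(k(w_i,w_j)\big)=\prod_i\frac{cabw_i}2\prod_{i<j}\frac{ab(w_i-w_j)^2}{4w_iw_j+ab(w_i-w_j)^2}.$$

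Both expressions are positive and strictly increasing in $ab=1-\alpha^2$. The quantities in the theorem are obtained by multiplying them by $u(x)v(x)u(y)v(y)$ and by $\prod_iu(w_i)v(w_i)$, respectively. □

## 6. Conclusions

We have found the exact asymptotic size of the least error with which the transport Riccati equation of order $n$ can represent the underlying reflection function. A single sequence of rules with positive weights is optimal in the worst case over all parameters. For each fixed parameter pair, it is asymptotically within a factor of two of optimal. These rules preserve the form (1.1)–(1.2), so the iterative methods of [7] and their successors apply to them without change.

The error estimates are asymptotic. We have not given explicit bounds for a specified small $n$, nor studied the stable computation of the nodes and weights. The lower bounds concern the error over all directions, and the error at the nodes alone may be smaller. The proofs also rely on the scalar factorization (2.2). It would be interesting to find the corresponding constants for multigroup equations and for slabs of finite thickness.
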